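# Tight Deterministic Projection Complexity of Safe Bounds in Branch and Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Pivi, Liu and Lodi recently showed how to repair first-order iterates into safe bounds for branch and bound. We determine how fast such bounds can converge for deterministic methods that minimize a linear function over a compact convex set, using exact projections and support-function values. Consider a node with $k$ fixed and $p$ free variables, where $n=\min\{k,p\}\ge3$. Let $R$ bound the radius of the set, let $\Lambda$ bound the objective vector and the multiplier, and put $\kappa=\Lambda R/\varepsilon$. Up to one call, a safe bound with error $\varepsilon$ takes $\Theta(1+n\log(1+\kappa/n))$ calls in the worst case. The lower bound is our main contribution, and the upper bound follows from a theorem of Obozov and Gasnikov. With $k$ binary variables, $R\ge3\sqrt k$ and $\kappa\ge(20R)^6$, the whole problem takes $\Theta(2^k n\log\kappa)$ calls. In this regime, sharing information between nodes saves at most a constant factor in the worst case.

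## 1 Introduction

Sparse regression, facility location and portfolio selection all lead to large convex programs with binary variables. Branch and bound (BnB) solves them by bounding a convex relaxation at each node of a search tree. First-order methods (FOMs) suit these relaxations because their steps are cheap, but a node can only be pruned by a bound that is provably valid.

Pivi, Liu and Lodi [1] obtain such *safe* bounds by repairing the iterates of a primal-dual splitting method. They prove that the repaired lower bound converges at least as fast as the fixed-point residual, and they observe that restarts often make the convergence linear. We ask how much any other repair, base method or warm start could gain.

We study the problem

$$
\mathrm{OPT}:=\min\{\langle c,x\rangle:\ x=(z,u)\in C,\ z\in S\},\tag{1}
$$

where $C\subset\mathbb R^k\times\mathbb R^p$ is compact and convex, and $S\subseteq\{0,1\}^k$ is a known nonempty set of assignments. The choice $S=\{0,1\}^k$ gives a mixed-binary program. After a translation, $S=\{0\}$ gives the relaxation at a node where $k$ variables have been fixed. Without the constraint on $z$, one support-function call returns the optimal value, so all of the difficulty comes from branching.

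A lower bound for (1) faces two obstacles. First, the usual constructions for proximal oracles spend a new orthogonal direction on every call, and they run out after about $n=\min\{k,p\}$ calls. Second, a projection is not a local operation. If a smaller hard instance is placed inside a larger one, a single answer can combine points from both.

We handle the first obstacle by reusing directions with a discrepancy argument. We handle the second with a *screen*, a set of rescaled copies of earlier answers that keeps those answers out of the projections that matter. Together, these devices let us restart the construction after $\Theta(n)$ calls while losing only a constant factor in scale.

Our contributions, for deterministic methods and $n\ge3$, are the following.

1. We show that the best worst-case error of a safe bound at one node, after $t$ calls, has order $\Lambda R/t$ for $1\le t\le n$. For $t\gg n$ it is $(\Lambda R/n)e^{-\Theta(t/n)}$. The guarantee of [1] with Halpern iteration is therefore optimal up to a constant while $t=O(n)$, and suboptimal afterwards.
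2. We show that these costs add over the assignments in $S$ when $R\ge3\sqrt k$ and $\kappa\ge(20R)^6$. The complexity is then $\Theta(|S|\,n\log\kappa)$.
3. We prove the same lower bounds for safe upper bounds and for two-sided early termination, even when strictly feasible anchors are supplied for free.

## 2 Related Works

**Local Oracles.** Nemirovsky and Yudin [2] showed that high-accuracy convex minimization in dimension $d$ takes $\Theta(d\log(1/\varepsilon))$ subgradient calls. Obozov and Gasnikov [3] recently found the complexity of smooth minimization for all dimensions and accuracies, including randomized methods. We use their algorithm. These lower bounds rely on each answer describing the instance near the query point, which fails for projections.

**Proximal and Projection Oracles.** Woodworth and Srebro [4] proved lower bounds of order $1/\varepsilon$ for proximal oracles by dividing a chain of coordinates among several functions. Ouyang and Xu [5] proved related bounds for linear coupling constraints. Both need the dimension to grow with the number of calls. One phase of our construction is a chain of this type. Garber [6] gives lower bounds for weaker proximal oracles. We know of no published tight lower bound for exact projections when the number of calls far exceeds the dimension.

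**Mixed-Integer Complexity.** Basu [7] and Basu, Jiang, Kerger and Molinaro [8] proved lower bounds of order $2^kp\log(1/\varepsilon)$ for separation and subgradient oracles. We borrow their idea of placing a hard instance at each vertex of the cube. Their bound cannot carry over to projections, since our upper bound replaces $p$ by $\min\{k,p\}$.

**Smoothing and Discrepancy.** Our upper bound uses double smoothing [9] and low-dimensional dual search, as in [10]. Lemma 1 combines three familiar devices from discrepancy theory: counting tight constraints at a vertex [11], freezing constraints that have drifted too far [12], and avoiding large singular directions [13].

## 3 Preliminaries

### 3.1 Node Relaxations and Oracle Calls

We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. For $a\in S$, let $\mathrm{OPT}_a$ be the value of (1) with $z=a$.

The class $\mathcal I(S,\Lambda,R)$ consists of the instances with $C\subseteq B(0,R)$ and $|c|\le\Lambda$ in which every $a\in S$ is feasible and has a multiplier $\nu^\star$ satisfying

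$$
|\nu^\star|\le\Lambda,\qquad \langle c,x\rangle-\langle\nu^\star,z-a\rangle\ge\mathrm{OPT}_a\quad\text{for all }x\in C.\tag{2}
$$

A method knows $c,S,\Lambda,R$ and may make two kinds of calls:

- A *projection call* at $q$ returns the Euclidean projection $\Pi_C(q)$.
- A *support call* at $\xi$ returns $\sigma_C(\xi)=\max_{x\in C}\langle\xi,x\rangle$.

Methods are deterministic, with unlimited memory and computation. Each member of a batch counts as one call.

Problem (1), with $S$ a point or the full cube, is a special case of the problem in [1]. The loss is linear, and the regularizer $g$ is the indicator of $C$. The two calls are the proximal map and the conjugate of $g$. Both assumptions of [1, Theorem 1] hold, because $g^*$ is $R$-Lipschitz and the domain is compact.

### 3.2 Safe Bounds

An output is a *safe* lower bound if it is at most $\mathrm{OPT}$ on every instance of the class. Safe upper bounds are defined symmetrically. Let $Q$ be the least worst-case number of calls with which a method can always output $LB\in[\mathrm{OPT}-\varepsilon,\mathrm{OPT}]$. Throughout,

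$$
n:=\min\{k,p\},\qquad\kappa:=\Lambda R/\varepsilon .
$$

Constants in asymptotic notation are absolute, and we have not tried to optimize them.

## 4 Methodology

### 4.1 A Resisting Oracle for One Node

Write $x=(z,y,\tau)\in\mathbb R^k\times\mathbb R^{p-1}\times\mathbb R$, and let the objective be $\tau$. The adversary records points that must belong to $C$ and half-spaces that must contain $C$. It keeps two possibilities open. The recorded points stay above a plane certifying $\mathrm{OPT}_a\ge0$, while the recorded half-spaces all contain a point with $z=a$ and $\tau<0$.

The adversary works in phases of $N$ rounds, and draws its directions from the following lemma. The proofs of all lemmas are in Appendix A.

**Lemma 1 (Reusable Directions).** *Let $A$ have $d\ge r+4N-3$ columns and satisfy $\|A\|_F^2<N$. In each round $j\le N$, we are given at most $r$ vectors, we choose a unit vector $u_j$, and an opponent then chooses $\alpha_j\in[0,2]$. We can make $u_j$ orthogonal to the given vectors and to $u_1,\dots,u_{j-1}$, while ensuring*

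$$
\|Au_j\|_\infty\le\frac1{\sqrt N},\qquad\Big\|A\sum_{i\le j}\alpha_iu_i\Big\|_\infty\le4 .
$$

Each phase has a slope $\nu$, a center $\bar y$ and a scale $s$, which define the *frame coordinates*

$$
Z=\frac{z-a}{s},\qquad Y=\frac{y-\bar y}{s},\qquad T=\frac{\tau-\langle\nu,z-a\rangle}{s^2}.
$$

Projections and normals always refer to the original Euclidean structure. Points and half-spaces recorded in earlier phases are called *old*. We count the whole space as a half-space with normal zero.

---

**Algorithm 1: Resisting Oracle for One Node**

**Input:** an assignment $a$, a slope $\nu^0$ with $|\nu^0|\le1$, a number $0<\delta\le10^{-3}$, and an integer $N\ge1$ with $6N-3\le n$.

Set $\theta=1/50$, $\nu=\nu^0$, $\bar y=0$ and $s=\delta/\sqrt N$. Start with an empty record and repeat Steps 1–3, working in frame coordinates.

1. **Prepare the phase.** Write each old half-space as
$$\langle U,Z\rangle+\langle V,Y\rangle-\lambda T\le1.\tag{3}$$
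It contributes a row $U/(\theta\sqrt N)$ to a matrix $A_z$ and a row $V/\theta$ to a matrix $A_y$. Each old point $(Z,Y,T)$ contributes the row $Z/(\theta T)$ to $A_z$ and the row $Y/(\theta\sqrt N\,T)$ to $A_y$. Let
$$G=\operatorname{conv}\Big(\big\{(Z,Y):|Z|\le\tfrac1{4\sqrt N},\ |Y|\le\tfrac14\big\}\cup\big\{\tfrac4T(Z,Y):(Z,Y,T)\text{ old}\big\}\Big).$$
Define the *low point* $\pi(m)=(0,m,-1)$ and the *screen* $G(m)=\{(Z,m+Y,1):(Z,Y)\in G\}$. Set $m_0=0$ and $W_0=0$.

2. **Play rounds $j=1,\dots,N$.**
   - Receive a call. Choose $w_j\in\mathbb R^k$ and $e_j\in\mathbb R^{p-1}$ by applying Lemma 1 to $A_z$ and $A_y$, with these orthogonality requirements:
     - $w_j\perp\nu$;
     - $w_j\perp Z$ and $e_j\perp Y$ for each point recorded in this phase, and for $q$ in a projection call;
     - $w_j\perp\xi_z$ and $e_j\perp\xi_y$ for each normal $\xi$ recorded in this phase, and for the direction $\xi$ in a support call.
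   - Put $m_j'=m_{j-1}+e_j$ and $v_j=(w_j,m_j',-1)$. With $P$ the set of all recorded points, propose the *trial point* $\pi(m_j')$ and the set
   $$X_j=\operatorname{conv}\big(P\cup\{(0,0,1),v_j\}\cup G(m_j')\big).$$
   - Receive and record a *reply*, consisting of a point $x_j\in X_j$ and a closed half-space $H_j\supseteq X_j$.
   - Set $m_j=m_j'$ if the trial point lies in $H_j$, and $m_j=m_j'+e_j$ otherwise. Set $W_j=W_{j-1}+2w_j$. These updates fix the coefficients $\alpha_j$ in Lemma 1.

3. **Change frame.** Replace $(\nu,\bar y,s)$ by $(\nu-sW_N,\ \bar y+sm_N,\ s/1000)$.

---

A reply is *admissible* if one of the following holds:

- The trial point lies in $H_j$.
- The call is a projection at $q$, and $H_j=\{x:\langle q-x_j,x-x_j\rangle\le0\}$.

### 4.2 Limits of Safe Bound Computation

Running one copy of Algorithm 1 for each assignment gives our main result.

**Theorem 1.** *Let $t\ge0$ and $3\le\ell\le n$ be integers. Consider either of two cases:*

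*(i) $S=\{0\}$ and $\displaystyle\Delta=10^{-7}\,\frac{\Lambda R}{\ell}\,10^{-48t/\ell}$;*

*(ii) $S$ is arbitrary, $R\ge3\sqrt k$, and $\displaystyle\Delta=10^{-7}\,\frac{\Lambda}{k\ell}\,10^{-48t/(\ell|S|)}$.*

*For every deterministic method making at most $t$ calls, there are instances $(c,C^+)$ and $(c,C^-)$ in $\mathcal I(S,\Lambda,R)$ that give it identical answers and satisfy*

$$
\mathrm{OPT}(C^+)\ge0,\qquad\mathrm{OPT}(C^-)\le-\Delta .
$$

*For each $a\in S$, both sets contain a ball around an anchor with $z=a$ that may be disclosed in advance. Its radius is $R/12$ in case (i) and $\sqrt k/4$ in case (ii).*

**Remark 1.** Every safe lower bound has error at least $\Delta$ on $C^+$, and every safe upper bound has error at least $\Delta$ on $C^-$. If the incumbent value is $-\Delta/2$, neither early termination test of [1] can fire.

**Remark 2.** Apply [1, Theorem 1] to a node, starting at zero with primal and dual steps $R/(2\Lambda)$ and $\Lambda/(2R)$. The initial distance to a saddle point, in the metric of [1], is at most $\sqrt{6\Lambda R}$. Halpern iteration then has residual $O(\sqrt{\Lambda R}/t)$ [14], so the repaired bound has error $O(\Lambda R/t)$. Case (i) with $\ell=\max\{3,\min\{t,n\}\}$ shows that this order is optimal for $t=O(n)$.

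Taking $\ell=n$ limits linear convergence. Any guarantee $K\beta^t$ that holds for all $t$ and all instances of the class must have $\beta\ge10^{-48/n}$, however large $K$ is. The hard instance depends on $t$, so this does not restrict the asymptotic rate on one fixed instance.

The proof of Theorem 1 uses two more lemmas. The first describes a single copy of Algorithm 1, in the original coordinates.

**Lemma 2 (Two Consistent Values).** *Suppose that $t$ rounds of Algorithm 1 have been completed with admissible replies. Then the next proposal is well defined, and the following hold.*

*(a) Every recorded half-space contains every recorded point. All of them also contain a common point $\pi$ with $z=a$ and $\tau=-\delta^2\,10^{-6\lfloor t/N\rfloor}/N$.*

*(b) For some $\bar\nu$ with $|\bar\nu-\nu^0|\le3\delta$, every recorded point satisfies $\tau\ge\langle\bar\nu,z-a\rangle$.*

*(c) The point $\pi$ and the next proposed set lie within distance $8\delta$ of $(a,0,0)$.*

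*(d) A half-space that contains the next proposed set but not its trial point has an outer normal $(\nu',\eta',-1)$ within distance $11\delta$ of $(\nu^0,0,-1)$.*

The second lemma keeps the copies from interacting. Define a radius $\rho$ and a center $o=(o_z,0,o_\tau)$ by

$$
\rho=1,\quad o=(0,0,1)\quad\text{in case (i)},\qquad
\rho=\sqrt k,\quad o=\big(\tfrac12\mathbf 1,0,\tfrac12\sqrt{3k}\big)\quad\text{in case (ii)}.
$$

For $a\in S$, let $\bar a=(a,0,0)$. Then $|\bar a-o|=|o|=\rho$. Also, $\bar a-o$ is a positive multiple of $(\nu_a^0,0,-1)$, where $\nu_a^0=(a-o_z)/o_\tau$ has norm at most one. Set

$$
\gamma=\frac1{16\rho},\qquad\delta=\frac{10^{-3}}\rho,\qquad E=B(o,\rho-\gamma),\qquad B_a=B(\bar a,\gamma/4).
$$

**Lemma 3 (Separated Assignments).** *Let $\xi\ne0$.*

*(a) At most one $a\in S$ satisfies $\sigma_{B_a}(\xi)\ge\sigma_E(\xi)$.*

*(b) If $\xi=(\nu',\eta',-1)$ is within distance $11\delta$ of $(\nu_a^0,0,-1)$, then $\langle\xi,x\rangle>\sigma_E(\xi)$ for all $x\in B_a$.*

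**Proof of Theorem 1.** Let $N=\lfloor(\ell+3)/6\rfloor$, so that $\ell/8\le N\le\ell/3$ and $6N-3\le n$. Take $c=(0,0,1)$ for now. For every $a\in S$, run a copy of Algorithm 1 with input $(a,\nu_a^0,\delta,N)$.

*Answering a call.* Each copy proposes a set $X_a$. By Lemma 2(c) and $8\delta\le\gamma/4$, we have $X_a\subseteq B_a$. Let

$$
X=\operatorname{conv}\Big(E\cup\bigcup_{a\in S}X_a\Big).
$$

For a projection call, return $x=\Pi_X(q)$ and put $\xi=q-x$. For a support call at $\xi$, choose a maximizer $x\in X$ and return $\langle\xi,x\rangle$. In both cases, $H=\{x':\langle\xi,x'-x\rangle\le0\}$ contains $X$.

We claim that some $a\in S$ satisfies

$$
x\in\operatorname{conv}(E\cup X_a),\qquad B_{a'}\subseteq H\quad\text{for all }a'\ne a.\tag{4}
$$

If $\xi\ne0$, take the exceptional $a$ of Lemma 3(a), or any $a$ if there is none. Every point $x'$ of another ball has $\langle\xi,x'\rangle<\sigma_E(\xi)\le\langle\xi,x\rangle$. Such points lie in $H$ and carry no weight in a representation of $x$, which proves (4).

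The same argument, applied to a supporting hyperplane, puts every boundary point of $X$ in some $\operatorname{conv}(E\cup X_a)$. Every point of $X$ lies on a segment from $o$ to a boundary point. Hence (4) also holds when $\xi=0$.

Write $x=(1-\omega)x_E+\omega x_a$ with $x_E\in E$, $x_a\in X_a$ and $\omega\in[0,1]$. Copy $a$ receives the reply $(x_a,H)$ and completes a round. All other copies discard their proposals and keep their states.

*The reply is admissible.* The trial point differs from $v_j\in H$ by the Euclidean vector $(sw_j,0,0)$, because $w_j\perp\nu$. In a support call this vector is orthogonal to $\xi$, so the trial point lies in $H$.

In a projection call, suppose that $H$ misses the trial point. Lemmas 2(d) and 3(b) give $\sigma_E(\xi)<\langle\xi,x_a\rangle\le\langle\xi,x\rangle$. Thus $\omega=1$ and $x_a=x$, as admissibility requires.

*The two instances.* After at most $t$ calls, some copy has completed at most $t/|S|$ rounds. Let $\pi$ be its point from Lemma 2(a). Let $C^+$ be the convex hull of $E$ and all recorded points, and let $C^-=\operatorname{conv}(C^+\cup\{\pi\})$.

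For every call, the point $x$ lies in $C^+$. The half-space $H$ contains $C^-$, by (4) and Lemma 2(a,c). Therefore all answers are correct for both sets. The point $\pi$ gives

$$
\mathrm{OPT}(C^-)\le-\frac{\delta^2}{N}\,10^{-6t/(N|S|)}\le-\frac{3\cdot10^{-6}}{\rho^2\ell}\,10^{-48t/(\ell|S|)}.\tag{5}
$$

For any $a\in S$, consider the inequality $\tau\ge\langle\bar\nu,z-a\rangle$ from Lemma 2(b). It holds on the record of copy $a$ and is tight at $\bar a$. By Lemma 3(b) it holds on $E$, and by Lemma 3(a) it then holds on every other ball $B_{a'}$. It is thus valid on $C^+$, so $\mathrm{OPT}_a(C^+)\ge0$.

*Membership in the class.* Both sets lie in $B(o,\rho+\gamma/4)\subseteq B(0,3\rho)$. Since $|a-o_z|\le\rho/2$, both contain the ball of radius $\rho/4$ around the anchor $(a,0,o_\tau)$. Slater's condition therefore gives a multiplier $\nu^\star$. Evaluating the multiplier inequality on that ball yields

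$$
|\nu^\star|\rho/4\le o_\tau-\mathrm{OPT}_a\le\rho+\gamma/4,
$$

so $|\nu^\star|\le5$. Both instances thus belong to $\mathcal I(S,5,3\rho)$.

Finally, multiply $c$ by $\Lambda/5$. In case (i), also dilate the space by $R/3$. Inequality (5) then gives the stated values of $\Delta$. ∎

### 4.3 Matching Upper Bounds

We use the following result of Obozov and Gasnikov [3, Theorem 2.3, smooth case].

> Let $F:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, with a minimizer within distance $D$ of the starting point. A deterministic method finds a point with error at most $\varepsilon'$ using $O(1+d\log(1+K/d))$ evaluations of $F$ and $\nabla F$, where $K=D\sqrt{L/\varepsilon'}$.

For part (ii) below, the classical center-of-gravity method [2] would suffice.

**Theorem 2.** *Let $n\ge3$.*

*(i) For $S=\{0\}$ and all $\Lambda,R,\varepsilon>0$,*

$$1+Q=\Theta\big(1+n\log(1+\kappa/n)\big).$$

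*(ii) For every nonempty $S\subseteq\{0,1\}^k$, if $R\ge3\sqrt k$ and $\kappa\ge(20R)^6$, then*

$$Q=\Theta\big(|S|\,n\log\kappa\big).$$

**Proof.** *Upper bounds.* Fix $a\in S$, and define convex functions on $\mathbb R^k$ and $\mathbb R^p$ by

$$
\begin{aligned}
F_1(\nu)&=\frac{\varepsilon|\nu|^2}{4\Lambda^2}-\min_{x\in C}\Big\{\langle c,x\rangle-\langle\nu,z-a\rangle+\frac{\varepsilon|x|^2}{4R^2}\Big\},\\
F_2(u)&=\frac{\varepsilon|u|^2}{4R^2}+\langle c,(a,u)\rangle+\frac{4\Lambda^2}{\varepsilon}\operatorname{dist}\big((a,u),C\big)^2 .
\end{aligned}
$$

One projection gives the value and gradient of either function. Their smoothness constants are at most $2R^2/\varepsilon+\varepsilon/(2\Lambda^2)$ and $8\Lambda^2/\varepsilon+\varepsilon/(2R^2)$, respectively.

Put $(\phi_1,D_1)=(-\mathrm{OPT}_a,\Lambda)$ and $(\phi_2,D_2)=(\mathrm{OPT}_a,R)$. For $i=1,2$ and all $\zeta$,

$$
F_i(\zeta)\ge\phi_i-\frac\varepsilon4+\frac{\varepsilon|\zeta|^2}{4D_i^2},\qquad\min F_i\le\phi_i+\frac\varepsilon4 .
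$$

For $F_1$, the first inequality follows by inserting a node optimum for $x$, and the second by taking $\nu=\nu^\star$. For $F_2$, condition (2) gives

$$
\langle c,(a,u)\rangle\ge\mathrm{OPT}_a-2\Lambda\operatorname{dist}\big((a,u),C\big).
$$

Completing the square proves the first inequality, and inserting a node optimum proves the second.

It follows that the minimizer of $F_i$ has norm at most $\sqrt2D_i$. Apply the cited result to the function with fewer variables, with $\varepsilon'=\varepsilon/2$. Then $K^2\le32\kappa^2+2$, so $O(1+n\log(1+\kappa/n))$ calls produce a value in $[\phi_i-\varepsilon/4,\phi_i+3\varepsilon/4]$. This places $\mathrm{OPT}_a$ in a known interval of length $\varepsilon$. Repeat for every $a\in S$ and output the smallest left endpoint.

*Lower bounds.* A method that is correct on both instances of Theorem 1 must have $\Delta\le\varepsilon$. In case (i), this means

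$$
Q\ge\frac{\ell}{48}\log_{10}\frac{\kappa}{10^7\ell}\qquad\text{for every integer }3\le\ell\le n.
$$

If $\kappa\ge10^8n$, take $\ell=n$. The logarithm is then at least $\frac18\log_{10}(\kappa/n)$. If $3\cdot10^8\le\kappa<10^8n$, take $\ell=\lfloor\kappa/10^8\rfloor$. This gives $Q=\Omega(\kappa)$, which suffices because $n\log(1+\kappa/n)\le\kappa$. Smaller values of $\kappa$ are covered by the additive one.

In case (ii), take $\ell=n$. Since $kn\le R^4/81$ and $\kappa\ge(20R)^6$,

$$
Q\ge\frac{n|S|}{48}\log_{10}\frac{81\kappa}{10^7R^5}\ge\frac{n|S|}{288}\log_{10}\kappa .\qquad∎
$$

**Remark 3.** Let $d\ge6$, and take $k=\lfloor d/2\rfloor$ and $p=d-k$ in part (i). At high accuracy, deterministic linear optimization over the intersection of two convex sets in $\mathbb R^d$ then needs $\Omega(d\log\kappa)$ individual projections. This holds even if one set is a known subspace, and it matches the order of the center-of-gravity method.

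## 5 Conclusion

For linear objectives over one projection-accessible set and $n\ge3$, we have determined the deterministic oracle complexity of safe bounds. The result covers a single node at every accuracy and the whole mixed-binary problem at high accuracy. With Halpern iteration, the dual repair of [1] is optimal for the first $O(n)$ calls. After that, each additional digit costs $\Theta(n)$ calls at a node.

The lower bounds also apply to the more general problems of [1]. The upper bounds do not cover nonlinear losses or several constraint sets. Two questions remain open: whether randomization helps, and whether the node costs still add at low accuracy.

## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 1

At most $N-1$ singular values of $A$ exceed one. Hence $|Ax|\le|x|$ on a subspace $L_0$ of codimension at most $N-1$. We choose every $u_j$ in $L_0$.

In round $j$, let $\Sigma=\sum_{i<j}\alpha_iu_i$. Call a row of $A$ *frozen* if its inner product with $\Sigma$ has absolute value at least $2$. Since $|A\Sigma|^2\le|\Sigma|^2\le4(N-1)$, at most $N-1$ rows are frozen.

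Let $L$ consist of the vectors in $L_0$ that are orthogonal to the frozen rows, to $u_1,\dots,u_{j-1}$ and to the given vectors. Then

$$\dim L\ge d-r-3(N-1)\ge N.$$

If $L$ contains a unit vector in the kernel of $A$, choose it. Otherwise, $\{x\in L:\|Ax\|_\infty\le1\}$ is a polytope. At a vertex $x$, at least $N$ rows are tight, so $|x|\ge|Ax|\ge\sqrt N$. Choose $u_j=x/|x|$.

In both cases $\|Au_j\|_\infty\le1/\sqrt N$. Adding $\alpha_ju_j$ to $\Sigma$ leaves the frozen entries of $A\Sigma$ unchanged. Every other entry has absolute value below $2$ and changes by at most $2$. The second bound follows by induction. ∎

### A.2 Proof of Lemma 2

Define the *size* of a point with $T>0$, and of a half-space written as in (3), by

$$
\frac{\max\{|Z|,\ |Y|/\sqrt N,\ 1\}}{T}\qquad\text{and}\qquad\max\{|U|/\sqrt N,\ |V|,\ |\lambda|\},
$$

respectively. We prove the following by induction over the phases.

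> **Invariant.** At the start of a phase, every old half-space contains every old point. An object recorded $i\ge1$ phases earlier has a well-defined size of at most $\theta2^{-i}$.

The invariant is vacuous in the first phase. Assume that it holds at the start of the current phase.

**Step 1: The directions exist.** Each of $A_z$ and $A_y$ has squared Frobenius norm at most $2N\sum_{i\ge1}4^{-i}<N$. We impose at most $2N$ orthogonality requirements on $w_j$ and at most $2N-1$ on $e_j$. Since $k\ge6N-3$ and $p-1\ge6N-4$, Lemma 1 applies to both.

For old points, old half-spaces and $m\in\{m_j',m_j\}$, it gives

$$
|\langle Y/T,e_j\rangle|\le\theta,\quad|\langle U,w_j\rangle|\le\theta,\quad|\langle Z/T,W_j\rangle|\le4\theta,\quad|\langle V,m\rangle|\le4\theta.\tag{6}
$$

Orthonormality gives $|W_j|,|m|\le2\sqrt N$. Checking the generators of $G$, we find that every $(Z,Y)\in G$ satisfies

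$$
|Z|\le\tfrac14,\quad|Y|\le\tfrac14\sqrt N,\quad|\langle e_j,Y\rangle|\le\tfrac14,\quad|\langle W_j,Z\rangle|\le\tfrac12.\tag{7}
$$

**Step 2: Old half-spaces contain all new points.** Fix an old half-space. It contains each old point $(Z,Y,T)$, so

$$
\tfrac4T\big(\langle U,Z\rangle+\langle V,Y\rangle\big)\le4(1/T+\lambda)\le4\theta .
$$

On the remaining generators of $G$, the size bound gives $\langle U,Z\rangle+\langle V,Y\rangle\le\theta$. By (6), the left side of (3) is therefore at most $9\theta<1$ on $G(m)$, $\pi(m)$, $v_j$ and $(0,0,1)$. Here $m$ is any of the $m_j$ or $m_j'$. By induction on $j$, every old half-space contains every $X_j$.

**Step 3: The screen keeps old points inactive.** Let a half-space $H\supseteq X_j$ miss the trial point $(0,m_j',-1)$. Since it contains $(0,m_j',1)$, it can be written as

$$
\langle U,Z\rangle+\langle V,Y\rangle-T\le\beta,\qquad\text{with }\beta<\langle V,m_j'\rangle+1 .
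$$

It contains $G(m_j')$, so $\langle U,Z\rangle+\langle V,Y\rangle<2$ on $G$. In particular,

$$
|U|/\sqrt N+|V|<8.\tag{8}
$$

For an old point, the generator $\frac4T(Z,Y)$ of $G$ gives

$$
\langle U,Z\rangle+\langle V,Y\rangle-T<-T/2<-1,
$$

because $T\ge2/\theta$. On the other hand, $(0,0,1)\in H$ gives $\beta\ge-1$. Every old point therefore lies in the interior of $H$.

**Step 4: New half-spaces contain all later points of the phase.** We first show that

$$
\pi(m_j)\in H_j\qquad\text{and}\qquad G(m_j)\subseteq H_j.\tag{9}
$$

This is immediate if the trial point lies in $H_j$, since then $m_j=m_j'$.

Otherwise, admissibility says that $H_j$ has outer normal $\xi=q-x_j$ and that $x_j$ is on its boundary. By Step 3, $x_j$ is a convex combination of generators of $X_j$ other than old points. On these generators, the pair $(\langle w_j,Z\rangle,\langle e_j,Y\rangle)$ behaves as follows:

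- It equals $(0,0)$ at $(0,0,1)$ and at the points recorded earlier in this phase.
- It equals $(1,1)$ at $v_j$.
- On the screen, its first entry is at most $1/4$ and its second is at least $3/4$, by (7).

Hence $\langle e_j,Y\rangle\ge\max\{0,\langle w_j,Z\rangle\}$ at $x_j$. Both inner products vanish at $q$, so

$$
\langle\xi_y,e_j\rangle\le0,\qquad\langle\xi_y,e_j\rangle-\langle\xi_z,w_j\rangle\le0 .
$$

Because $w_j\perp\nu$, the frame translations $(0,e_j,0)$ and $(-w_j,e_j,0)$ are the Euclidean translations $s(0,e_j,0)$ and $s(-w_j,e_j,0)$. Both therefore map $H_j$ into itself. The first takes $G(m_j')$ to $G(m_j)$, and the second takes $v_j$ to $\pi(m_j)$. This proves (9).

For $i>j$, translations along $w_i$ and $e_i$ are orthogonal to the normal of $H_j$. By (9), $H_j$ thus contains $v_i$, $\pi(m_i)$, $G(m_i')$ and $G(m_i)$. By induction on $i$, it contains every later $X_i$.

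Together with Step 2 and $P\subseteq X_j\subseteq H_j$, this shows that all recorded half-spaces contain all recorded points and the current low point.

**Step 5: The record stays above a plane.** We claim that, on the old points and on $X_1,\dots,X_j$,

$$
T+\langle W_j,Z\rangle\ge\tfrac12.\tag{10}
$$

The left side equals $1$ at $(0,0,1)$ and at $v_1,\dots,v_j$. It is at least $1/2$ on every screen by (7), and at least $(1-4\theta)T>1/2$ at old points by (6). All other points in question are convex combinations of these.

**Step 6: The invariant is restored.** We split the change of frame into a shift and a rescaling. The shifted coordinates are

$$
Z,\qquad\tilde Y=Y-m_N,\qquad\tilde T=T+\langle W_N,Z\rangle .
$$

There are four kinds of objects to check.

- *Old points.* The numerator of the size grows by a factor of at most $3$, and $\tilde T\ge(1-4\theta)T$. The size thus grows by a factor of at most $4$.
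- *Old half-spaces.* The coefficient $U$ becomes $U+\lambda W_N$, and the right side becomes $1-\langle V,m_N\rangle\ge1-4\theta$. Again the size grows by a factor of at most $4$.
- *New points.* The point $(0,0,1)$, the $v_j$ and the screens satisfy $|Z|\le1$, $|\tilde Y|\le3\sqrt N$ and $\tilde T\ge1/2$. Their size is at most $6$, as is that of the old points. The points of size at most $6$ form a convex set, which therefore contains every $x_j$.
- *New half-spaces.* Write $H_j$ as $\langle U,Z\rangle+\langle V,\tilde Y\rangle-\lambda T\le\beta$. It contains $\pi(m_N)$ and $G(m_N)$, so
$$\lambda\le\beta,\qquad\frac{|U|}{4\sqrt N}+\frac{|V|}4-\lambda\le\beta .$$
Thus $|\lambda|\le\beta$ and $|U|/\sqrt N+|V|\le8\beta$. If $\beta=0$, all coefficients vanish, so in every case we may take $\beta=1$. Passing to $\tilde T$ replaces $U$ by $U+\lambda W_N$, and the size is at most $10$.

The rescaling multiplies $(Z,\tilde Y,\tilde T)$ by $(10^3,10^3,10^6)$, which divides every size by at least $1000$. Old sizes are therefore at least halved, and new sizes are at most $1/100=\theta/2$. This restores the invariant.

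**Step 7: Return to the original coordinates.** Write $t=bN+j$ with $0\le j<N$. The current scale is $s=\delta10^{-3b}/\sqrt N$. The point $\pi=\pi(m_j)$ has $z=a$ and $\tau=-s^2$, so Steps 2 and 4 give (a).

Let $\bar\nu=\nu-sW_j$. Inequality (10) gives $\tau\ge\langle\bar\nu,z-a\rangle$ on the record. Both $\nu$ and $\bar\nu$ lie within $2\delta\sum_{i\ge0}10^{-3i}\le3\delta$ of $\nu^0$. This proves (b).

Every low point and every new generator has $|Z|\le1$, $|Y|\le3\sqrt N$ and $|T|=1$ in its own frame. It therefore satisfies

$$
|z-a|\le\delta,\qquad|y|\le3\delta\sum_{i\ge0}10^{-3i}\le4\delta,\qquad|\tau|\le\delta^2+(1+3\delta)\delta\le2\delta .
$$

Taking convex combinations proves (c).

Finally, the half-space in Step 3 has Euclidean outer normal $(\nu+sU,\ sV,\ -1)$. By (8), its distance from $(\nu^0,0,-1)$ is at most $3\delta+8s\sqrt N\le11\delta$. This proves (d). ∎

### A.3 Proof of Lemma 3

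Let $\hat\xi=\xi/|\xi|$ and $d_a=(\bar a-o)/\rho$. Both are unit vectors, so

$$
\langle\hat\xi,\bar a\rangle-\sigma_E(\hat\xi)=\gamma-\frac\rho2\,|\hat\xi-d_a|^2.\tag{11}
$$

(a) If $\sigma_{B_a}(\xi)\ge\sigma_E(\xi)$, then (11) is at least $-\gamma/4$. This gives $|\hat\xi-d_a|^2\le5/(32\rho^2)$, and hence $|\hat\xi-d_a|<1/(2\rho)$. Distinct assignments satisfy $|d_a-d_{a'}|\ge1/\rho$, so at most one qualifies.

(b) Both $\xi$ and $(\nu_a^0,0,-1)$ have norm at least one. Normalizing them is projection onto the unit ball, which is nonexpansive, so $|\hat\xi-d_a|\le11\delta$. Then (11) is at least $\gamma-\rho(11\delta)^2/2$. This exceeds $\gamma/4$, the radius of $B_a$. ∎
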